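# Typical and hardest classifiers for deep perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting arguments show that on most classifiers of a large data set, a small network does little better than guessing. We determine how much worse it can do, and on how many classifiers. The domain consists of $m$ independent uniform points in a cube of fixed dimension $d$. The networks have fixed depth $L\ge4$ and width $k$ between a fixed positive power of $m$ and $\sqrt{m/\ln m}$. They have ramp, rectified linear or rectified power units, or Heaviside units with skip connections. We prove that with high probability, for all $1\le s\le m$, the $2^{-s}$-quantile of the best correlation of such a network with a uniformly random classifier has the order
$$k\sqrt{m\ln m\cdot\min\{1,\ k^{L-1}s^{-1/d}\}}.$$
The case $s=m$ gives the discrepancy of the network class. Random classifiers are thus as hard as the hardest ones, up to a constant factor, exactly when $k^{L-1}$ is at least of order $m^{1/d}$. For piecewise linear activations with skip connections, we treat arbitrary depths and widths up to a factor $O(L^3\ln m)$, provided that the effective depth times the number of parameters is at most $m$.

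**Keywords:** deep networks; random classifiers; discrepancy; small-ball probabilities; growth functions

## 1. Introduction

A binary classifier on $m$ data points is a vertex of the $m$-dimensional Hamming cube. A network with far fewer than $m$ parameters computes only a small part of the vertices, and most vertices are nearly orthogonal to all of these. This observation has been used to prove limitations of both shallow and deep networks (Kůrková & Sanguineti, 2017; Telgarsky, 2016).

Kůrková and Sanguineti (2023) studied deep networks with piecewise polynomial activations and classifiers drawn from product distributions. Their bounds, read for errors divided by $m$ (cf. Kůrková & Sanguineti, 2025), imply the following. Networks with $W$ parameters and effective depth $\bar L$ approximate most classifiers with $l_1$-error at least $m-O(\sqrt{\bar LWm\ln m})$, whereas guessing has mean error $m$. The network enters only their bound on the probability of a *small* error. Their bound on the probability of a *large* error is the same for all networks. It does not tell whether some classifiers are much harder than random ones, or how many such classifiers there are.

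For a single perceptron, the first question is a classical problem of discrepancy theory. Every $m$-point set in $\mathbb R^d$ has a classifier whose correlation with all half-spaces is $O(m^{1/2-1/(2d)})$ (Matoušek, 1995), and this order cannot be reduced (Alexander, 1990). For general set systems, Matoušek, Welzl, and Wernisch (1993) proved an upper bound in terms of the dual shatter function; see Csikós and Mustafa (2022) for an explicit form. This bound is attained by specially constructed systems (Alon, Rónyai, & Szabó, 1999; Matoušek, 1997). For deep networks with one input, Telgarsky (2015) bounded the correlation with the alternating classifier in terms of the number of linear pieces. We know of no earlier matching bounds that capture the dependence on depth and width.

Here we answer both questions for randomly scattered data in a fixed dimension. For fixed depth at least four and polynomially large width, we find all quantiles from the median to the hardest classifier, up to constant factors. Two characteristics of the network decide the answer: the growth function, and the number $N$ of pieces into which the network can cut a line. The order given by the counting argument persists down to probability about $2^{-N^d}$. Beyond this level, harder classifiers appear at a rate that we determine.

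The main step is a lower bound on correlation that holds even for every classifier simultaneously. Classical discrepancy arguments estimate a mean square, which may come from a single small region. A network profits from its many parameters only if the classifier is unbalanced in many regions at once. We obtain this from a small-ball inequality for first absolute moments.

Section 2 introduces notation. Section 3 states bounds for general classes, and Section 4 applies them to deep networks. Proofs are in Section 5, and Section 6 is a short discussion.

## 2. Preliminaries

### 2.1. Errors and their quantiles

Let $X=\{x_1,\dots,x_m\}\subset\mathbb R^d$. Denote by $\mathcal S(X)$ the set of functions $X\to\{-1,1\}$, by $\mathrm P$ the uniform probability on it, and put $\langle f,h\rangle:=\sum_if(x_i)h(x_i)$. The *advantage* of a class $\mathcal H$ of $\{-1,1\}$-valued functions on a classifier $f$ is
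$$A(f):=\max_{h\in\mathcal H}\langle f,h\rangle .$$
It determines both approximation errors, since
$$\|f-\mathcal H\|_1=m-A(f),\qquad \|f-\mathcal H\|_2^2=2(m-A(f)).$$
For integers $1\le s\le m$, define
$$a(s):=\min\{t:\ \mathrm P[A(f)\le t]\ge2^{-s}\}.$$
This function is nonincreasing, $a(1)$ is a median of $A$, and $a(m)=\min_fA(f)$. Point masses are product distributions, so $m-a(m)$ is also the largest mean $l_1$-error under any product distribution.

We call $X$ a *scattered domain* if its points are independent and uniform in $Q:=[0,1)^d$. Probabilities with respect to $X$ are denoted by $\mathrm P_X$. A class is *symmetric* if its restriction to each finite set is closed under negation. Its *growth function* $\Pi(n)$ is the largest size of its restriction to $n$ points. We make the usual measurability assumptions, which all the networks below satisfy.

The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

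### 2.2. Deep perceptron networks

A network of depth $L\ge2$ has hidden layers of widths $k_1,\dots,k_{L-1}\ge1$ and one signum output unit, with $\operatorname{sgn}0=1$. Unless stated otherwise, every unit receives the inputs and the outputs of all earlier layers. Hidden units apply one activation $\psi$ to affine functions. We consider

- the Heaviside function $\theta=1_{[0,\infty)}$;
- the ramp sigmoid $\tau(t)=\min\{1,\max\{0,t\}\}$;
- the rectified powers $\rho_q(t)=\max\{0,t\}^q$ for integers $q\ge1$, including the ReLU $\rho=\rho_1$.

We put $q=1$ for $\theta$ and $\tau$. The number of breakpoints is $p=2$ for $\tau$ and $p=1$ otherwise.

Let $\mathcal M$ be the set of input–output functions and $W$ the number of parameters. The class $\mathcal M$ is translation invariant. It is also symmetric: negate the output weights and bias, and then slightly decrease the bias.

The *effective depth* is $\bar L=1$ for $\theta$. Otherwise $\bar L=W^{-1}\sum_{l=1}^LW_l\in[1,L]$, where $W_l$ counts the parameters of the first $l$ layers. Bartlett, Harvey, Liaw, and Mehrabian (2019, Theorem 7 and Remark 9) proved that
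$$\Pi(n)\le\bigl(4epn(1+(L-1)q^{L-1})\bigr)^{\bar LW}\qquad\text{for } n\ge\bar LW. \tag{1}$$

## 3. Bounds on quantiles of approximation errors

Our lower bound applies to classes that can draw $N$ thin parallel slabs and choose the signs of $K$ groups of them independently.

A class $\mathcal H$ of $\{-1,1\}$-valued functions on $\mathbb R^d$ has a *$(K,N)$-comb* if $\{0,\dots,N-1\}$ has a partition into sets $T_1,\dots,T_K$ of equal size with the following property. For every $\delta\in(0,1)$, $\xi\in\mathbb R^d$, $\epsilon\in\{-1,1\}^K$ and finite $X$, and for all but finitely many $b\in\mathbb R$, the function
$$x\mapsto\sum_{j=1}^K\epsilon_j\,1_{T_j+[0,\delta)}(\xi\cdot x-b) \tag{2}$$
coincides on $X$ with $(h-h')/2$ for some $h,h'\in\mathcal H$. Necessarily $K\le N$.

Set
$$\eta_N(s):=\min\{1,Ns^{-1/d}\}.$$

**Theorem 3.1.** *Let $\mathcal H$ be a symmetric class with a $(K,N)$-comb, $X$ a scattered domain of size $m$, and $K\le s\le m$. Then with probability at least $1-2^{-s}$,*
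$$a(s)\ge c\sqrt{Km\,\eta_N(s)},$$
*where $c$ depends only on $d$.*

**Theorem 3.2.** *Let $\mathcal H$ be a translation invariant class whose elements change sign at most $N\ge1$ times along each line. Let $X$ be a scattered domain of size $m\ge3$, and let $\Lambda\ge\max\{\ln m,\ln\Pi(2m)\}$. Then with probability at least $1-m^{-2}$, for all $1\le s\le m$,*
$$a(s)\le C\bigl(\sqrt{\Lambda m\,\eta_N(s)}+\Lambda\bigr),$$
*where $C$ depends only on $d$.*

To make the two bounds meet, a network must use its storage capacity and its oscillations at the same time. We need a single comb in which $K$ is comparable to $\Lambda$ and $N$ to the largest number of sign changes.

## 4. Approximation by deep perceptron networks

### 4.1. Matching bounds

From now on, quantiles for networks refer to $\mathcal H=\mathcal M$. Our main result concerns fixed depth and equal widths $k$, so that $W\asymp k^2$.

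**Theorem 4.1.** *Fix $d\ge1$, $L\ge4$, $\alpha>0$ and $\psi\in\{\theta,\tau,\rho_q\}$. Let $X$ be a scattered domain of sufficiently large size $m$, and let all hidden layers have width $k$, where $m^\alpha\le k\le\sqrt{m/\ln m}$. Then with probability at least $1-1/m$, for all $1\le s\le m$,*
$$a(s)\asymp k\sqrt{m\ln m\cdot\min\{1,\ k^{L-1}s^{-1/d}\}}. \tag{3}$$
*In particular,*
$$m-\max_{f\in\mathcal S(X)}\|f-\mathcal M\|_1\asymp\sqrt{\ln m}\,\min\bigl\{k\,m^{1/2},\ k^{(L+1)/2}m^{1/2-1/(2d)}\bigr\}. \tag{4}$$
*The constants depend only on $d,L,\alpha,\psi$. If $\psi\ne\theta$, the same holds when only consecutive layers are connected.*

In the next theorem the constants do not depend on the depth.

**Theorem 4.2.** *Let $\psi\in\{\theta,\tau,\rho\}$, and let the depth and widths be arbitrary subject to $\bar LW\le m$. Put*
$$N:=\prod_{l=1}^{L-1}(pk_l+1),\qquad\Lambda:=\bar LW\ln m .$$
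*For a scattered domain of size $m$, with probability at least $1-m^{-2}-2^{1-\min\{m,N\}}$, for all $1\le s\le m$,*
$$\frac cL\sqrt{Wm\,\eta_N(s)}\ \le\ a(s)\ \le\ C\bigl(\sqrt{\Lambda m\,\eta_N(s)}+\Lambda\bigr).$$
*For $s=m$ alone, the probability is at least $1-m^{-2}-2^{-m}$. The ratio of the two bounds is at most $CL^3\ln m$. All constants depend only on $d$.*

The factor $\eta_N$ differs from $1$ only if $N<m^{1/d}$. In that case $L\le1+\log_2m$, and the two bounds agree up to a power of $\ln m$.

Hard classifiers exist on all domains, not only on scattered ones. The following bound is an application of the theorem of Matoušek et al. (1993).

**Theorem 4.3.** *For the networks of Theorem 4.2 and every $m$-point set $X\subset\mathbb R^d$,*
$$a(m)\le C\bigl(\sqrt{e^LN\Lambda\,m^{1-1/d}}+\Lambda\sqrt{\ln m}\bigr),$$
*where $C$ depends only on $d$. Consequently, for the networks of Theorem 4.1 with $\psi\in\{\theta,\tau,\rho\}$, the right-hand side of (4) is also the order of the maximum of $a(m)$ over all $m$-point domains.*

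### 4.2. Consequences for the probability of large errors

**Corollary 4.4.** *In the setting of Theorem 4.1, put $t_0:=k\sqrt{m\ln m}$. On every domain satisfying (3),*
$$-\ln\mathrm P\bigl[\|f-\mathcal M\|_1\ge m-t\bigr]\asymp k^{d(L-1)}(t_0/t)^{2d}$$
*whenever $Ct_0\sqrt{k^{L-1}m^{-1/d}}\le t\le ct_0$.*

For these events, the bounded differences inequality gives an exponent of order at most $t_0^2/m=k^2\ln m$. The true exponent is at least of order $k^{d(L-1)}$. This also holds for Heaviside networks with skip connections, although their effective depth is always $1$.

### 4.3. Consequences for the choice of architecture

An advantage $\varepsilon m$ means that a fraction $(1+\varepsilon)/2$ of the data is classified correctly. Among architectures of depth $L$ with equal widths, let $W_{\rm typ}$ and $W_{\rm all}$ be the least numbers of parameters for which $a(1)\ge\varepsilon m$ and $a(m)\ge\varepsilon m$, respectively.

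**Corollary 4.5.** *Fix $d\ge1$, $L\ge4$, $\gamma\in(0,1/2)$ and $\psi\in\{\theta,\tau,\rho_q\}$. For a scattered domain, with probability tending to $1$ as $m\to\infty$, for all $m^{\gamma-1/2}\le\varepsilon\le c$,*
$$W_{\rm typ}\asymp\frac{\varepsilon^2m}{\ln m},\qquad W_{\rm all}\asymp W_{\rm typ}+\bigl(m^{1/d}\,W_{\rm typ}\bigr)^{2/(L+1)}.$$

For typical classifiers, an additional layer changes only a constant. If a small advantage is required on all classifiers, each additional layer saves a power of $m$, until the second term ceases to dominate.

For $d=1$, counting pieces bounds the advantage on the alternating classifier by $O(k^{L-1})$. By (4), in the setting of Theorem 4.1 with $k^{L-1}\le m$, the hardest classifier allows only the order $k^{(L+1)/2}\sqrt{\ln m}$.

## 5. Methods and proofs

### 5.1. A small-ball inequality

Condition (b) below bounds the mean squared inner product of two independent copies of a random function, so it is an assumption of low coherence. Estimating small-ball probabilities by characteristic functions follows Esseen (1966).

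**Lemma 5.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $B\ge1$ and $1\le s\le m$, and let $\phi$ be a bounded random function on $Q$ such that*

*(a) $\mathrm E\phi(x)^2=1$ and $\mathrm E\phi(x)^4\le Bs$ for all $x$, and $\mathrm E\bigl(\int_Q\phi^2\bigr)^2\le B$;*

*(b) $\iint_{Q\times Q}\bigl(\mathrm E\,\phi(x)\phi(x')\bigr)^2dx\,dx'\le\varepsilon_0/s$.*

*Then for some $c_B>0$ depending only on $B$, and all fixed signs $y_1,\dots,y_m$,*
$$\mathrm P_X\Bigl[\mathrm E_\phi\Bigl|\sum_iy_i\phi(x_i)\Bigr|\le c_B\sqrt m\Bigr]\le4^{-s}.$$

**Proof.** Choose $c_0\in(0,1)$ such that
$$\sqrt{1-e^{-\lambda/2}}-\sqrt{1-e^{-\lambda/4}}\ge2c_0\sqrt\lambda\qquad(0<\lambda\le48).$$
Put $\beta:=c_0^2/12$ and $\varepsilon_0:=(\beta/28)^2$.

*Step 1: a Euclidean estimate.* Suppose that $w:Q\to\mathbb R^M$ satisfies
$$\int(g\cdot w)^2\le\frac\beta s\|g\|^2\ \ (g\in\mathbb R^M),\qquad\operatorname{vol}\{(x,x'):\|w(x)-w(x')\|<1\}\le\beta. \tag{5}$$
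We claim that $Y:=\sum_iy_iw(x_i)$ satisfies
$$\mathrm P_X[\|Y\|^2\le m/48]\le2e^{-11s/2}. \tag{6}$$

Let $\lambda:=48s/m$, and let $g$ be a standard Gaussian vector in $\mathbb R^M$. Define
$$u_g:=e^{\mathrm i\sqrt\lambda\,g\cdot w},\qquad\varphi(g):=\int u_g,\qquad\sigma(g):=\|u_g-\varphi(g)\|_{L_2(Q)}=\sqrt{1-|\varphi(g)|^2}.$$
Since the points are independent,
$$\mathrm E_Xe^{-\lambda\|Y\|^2/2}=\mathrm E_g\prod_i\varphi(y_ig)\le\mathrm E_g|\varphi(g)|^m .$$

We have $|\sigma(g)-\sigma(g')|\le\|u_g-u_{g'}\|_{L_2(Q)}$. By (5), $\sigma$ is therefore Lipschitz with constant $\ell=\sqrt{\lambda\beta/s}$. Such a function of a Gaussian vector has variance at most $\ell^2$, and falls below its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$ (Boucheron, Lugosi, & Massart, 2013). Also by (5),
$$\mathrm E\sigma^2=\iint\bigl(1-e^{-\lambda\|w(x)-w(x')\|^2/2}\bigr)\ge(1-\beta)(1-e^{-\lambda/2}).$$
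It follows that
$$\mathrm E\sigma\ge\sqrt{1-e^{-\lambda/2}}-\sqrt{2\beta\lambda}\ge\sqrt{1-e^{-\lambda/4}}+c_0\sqrt\lambda .$$
So, outside an event of probability at most $e^{-c_0^2s/(2\beta)}=e^{-6s}$, we have $|\varphi|^m\le e^{-\lambda m/8}=e^{-6s}$. Hence $\mathrm E|\varphi|^m\le2e^{-6s}$, and Markov's inequality gives (6).

*Step 2: sampling and projecting.* Let $M:=\lceil Bs/\varepsilon_0\rceil$, and take independent copies $\phi_1,\dots,\phi_M$ of $\phi$. Put $v:=M^{-1/2}(\phi_1,\dots,\phi_M)$ and $\Gamma:=\int vv^T$. By (a) and (b), with $\|\cdot\|_F$ the Frobenius norm,
$$\mathrm E\int(\|v\|^2-1)^2\le\frac{Bs}M\le\varepsilon_0,\qquad\mathrm E\|\Gamma\|_F^2\le\frac{\varepsilon_0}s+\frac BM\le\frac{2\varepsilon_0}s .$$
Call $v$ *good* if $\int(\|v\|^2-1)^2\le4\varepsilon_0$ and $\|\Gamma\|_F^2\le8\varepsilon_0/s$. This happens with probability at least $1/2$.

Fix a good $v$ and a set $S$ of at most $s$ coordinates. At most $8s$ eigenvalues of $\Gamma$ exceed $\sqrt{\varepsilon_0}/s$. Let $P_S$ be the orthogonal projection onto the vectors that vanish on $S$ and are orthogonal to the corresponding eigenvectors. Then $w:=P_Sv$ satisfies the first condition in (5).

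As $I-P_S$ has rank at most $9s$,
$$\int(\|v\|^2-\|w\|^2)=\operatorname{tr}\bigl((I-P_S)\Gamma\bigr)\le3\sqrt s\,\|\Gamma\|_F\le9\sqrt{\varepsilon_0}.$$
Thus $\int|\|w\|^2-1|\le11\sqrt{\varepsilon_0}$. Moreover, $\iint|w(x)\cdot w(x')|\le\|P_S\Gamma P_S\|_F\le3\sqrt{\varepsilon_0}$. Together these give
$$\iint\bigl|\|w(x)-w(x')\|^2-2\bigr|\le28\sqrt{\varepsilon_0}=\beta,$$
which implies the second condition in (5).

*Step 3: first absolute moments.* Choose $\gamma\in(0,1)$ with $\gamma\ln(e/\gamma)\le\varepsilon_0/(2B)$, and put $c_B:=\gamma/28$. Then $\gamma M\le s$, and at most $(e/\gamma)^{\gamma M}\le e^s$ sets of coordinates have size at most $\gamma M$.

Write $Y_j:=\sum_iy_i\phi_j(x_i)$, and consider the event
$$M^{-1}\sum_j|Y_j|\le4c_B\sqrt m. \tag{7}$$
On this event, $S:=\{j:Y_j^2>m/48\}$ has at most $\gamma M$ elements, and $\|P_S\sum_iy_iv(x_i)\|^2\le m/48$. By (6) and a union bound over $S$, the event (7) has $\mathrm P_X$-probability at most $2e^{-9s/2}$ for each good $v$.

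Now fix a domain belonging to the event in the lemma. By Markov's inequality, with probability at least $1/4$ the sample $v$ is good and satisfies (7). By Fubini's theorem, such domains have probability at most $8e^{-9s/2}\le4^{-s}$. □

### 5.2. Random combs and proof of Theorem 3.1

Fourier averaging over translated and dilated test sets comes from discrepancy theory (Beck & Chen, 1987; Roth, 1964). So does the use of finite differences (Chazelle, Matoušek, & Sharir, 1995).

**Proof of Theorem 3.1.** Put $n:=N/K$ and $\delta:=c_1\eta_N(s)$, where $c_1\le1/(d+1)$ will depend only on $d$. Define
$$\chi:=\sum_{i=0}^d(-1)^i\binom di1_{[i,i+1)},\qquad F_j(t):=\sum_{r\in T_j}\chi\Bigl(\frac{t-r}\delta\Bigr).$$
The Fourier transform of $\chi$ satisfies $|\hat\chi(\omega)|\le|\omega|^d$. The summands of $F_j$ have disjoint supports in $[0,N)$, so $\|F_j\|^2=n\delta\|\chi\|^2$, with norms in $L_2(\mathbb R)$.

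Choose $j\in\{1,\dots,K\}$, $\xi\in[N,2N]^d$ and $b\in[-N,2dN]$ independently and uniformly, and set
$$\phi(x):=\frac{\sqrt{(2d+1)N}}{\|F_j\|}\,F_j(\xi\cdot x-b).$$

We first check (a). For $x\in Q$, the range of $\xi\cdot x-b$ as $b$ varies covers $[0,N]$, so $\mathrm E\phi(x)^2=1$. Since $K\le\min\{s,N\}$,
$$\mathrm E\phi(x)^4\le\sup\phi^2\le CK/\delta\le Cs/c_1.$$
Integration in the first coordinate gives $\int_Q\phi^2\le2d+1$.

For (b), averaging over $b$ and using Plancherel's theorem gives $\mathrm E\phi(x)\phi(x')=G(x-x')$, where
$$G(z)=\mathrm E_j\int\mathrm E_\xi e^{\mathrm i\omega\xi\cdot z}\,\nu_j(\omega)\,d\omega,\qquad\nu_j(\omega)=\frac{\delta\,|\hat\chi(\delta\omega)|^2}{2\pi n\|\chi\|^2}\Bigl|\sum_{r\in T_j}e^{\mathrm ir\omega}\Bigr|^2 .$$
Each $\nu_j$ is a probability density. The squared exponential sum has integral $2\pi n$ over each period of length $2\pi$, and at most $2/\delta$ periods cover $[-1/\delta,1/\delta]$. Splitting the integral at $|\delta\omega|=1$, we get
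$$\int|\delta\omega|^{-d/2}\nu_j(\omega)\,d\omega\le1+2=3 .$$
The function $z\mapsto\mathrm E_\xi e^{\mathrm i\omega\xi\cdot z}$ has $L_2(\mathbb R^d)$-norm $(2\pi/(N|\omega|))^{d/2}$. By Minkowski's inequality,
$$\iint_{Q\times Q}G(x-x')^2\le\int_{\mathbb R^d}G^2\le9\Bigl(\frac{2\pi\delta}N\Bigr)^d\le\frac{9(2\pi c_1)^d}s .$$
So (b) holds for a sufficiently small $c_1$.

By symmetry of $\mathcal H$, the inner product of any $f$ with a function $(h-h')/2$ is at most $A(f)$. Apply this to (2) with the offsets $b,b+\delta,\dots,b+d\delta$. For every $\xi$ and almost every $b$, we obtain
$$\sum_j\Bigl|\sum_if(x_i)F_j(\xi\cdot x_i-b)\Bigr|\le2^dA(f).$$
Averaging gives $A(f)\ge c\sqrt{K\delta}\;\mathrm E_\phi|\langle f,\phi\rangle|$.

Let $t:=c\sqrt{Km\,\eta_N(s)}$ with a small constant $c$. Lemma 5.1 shows that $\mathrm P_X[A(f)\le t]\le4^{-s}$ for every fixed vector of labels. Hence $\mathrm E_X\mathrm P[A(f)\le t]\le4^{-s}$. By Markov's inequality, with probability at least $1-2^{-s}$ we have $\mathrm P[A(f)\le t]<2^{-s}$, that is, $a(s)>t$. □

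### 5.3. Counting hard classifiers and proof of Theorem 3.2

Matoušek et al. (1993) obtained a hard classifier by giving opposite labels to paired points. We use blocks instead of pairs. The block sums are random but telescope, so that only a bounded amount of entropy is lost per block.

**Lemma 5.2.** *Let $X$ be an ordered set of size $m$, and let $\mathcal H\subset\mathcal S(X)$ have at most $e^\Lambda$ elements, $\Lambda\ge1$. Suppose that each $h\in\mathcal H$ differs in at most $u$ points from a sign sequence with at most $\kappa$ sign changes. Then for $1\le s\le m$ and an absolute constant $C$,*
$$a(s)\le C\sqrt{\Lambda\bigl(u+(\kappa+1)m/s\bigr)}.$$

**Proof.** Choose an absolute $c_2\in(0,1)$ such that $\binom{2n}{n+i}\ge c_24^n/\sqrt n$ whenever $n\ge1$ and $|i|\le\sqrt n$. Put $n:=\lceil(m/s)\log_2(2/c_2)\rceil$. Split $X$ into $r=\lfloor m/(2n)\rfloor$ consecutive blocks of size $2n$ and a remainder.

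Let $Z_0=0$, and let $Z_1,\dots,Z_r$ be independent uniform integers in $[-\sqrt n/2,\sqrt n/2]$. Each has at least $\sqrt n/2$ possible values. Given these integers, choose $f$ independently on the blocks, uniformly with exactly $n+Z_j-Z_{j-1}$ positive labels on block $j$. Label the remainder uniformly.

Since $f$ determines all $Z_j$, no classifier has probability greater than
$$(2/c_2)^r2^{-m}\le2^{s/2-m}. \tag{8}$$

Fix $h$. Let $\bar h_j$ be its mean on block $j$, and put $\bar h_{r+1}=0$. Summation by parts gives
$$\langle f,h\rangle=\sum_j\sum_{\text{block }j}f\,(h-\bar h_j)+2\sum_jZ_j(\bar h_j-\bar h_{j+1})+\sum_{\text{remainder}}fh .$$

Let $e_j$ be the number of points of block $j$ at which $h$ takes its less frequent value. Then $\sum_je_j\le u+n\kappa$. Given all $Z_i$, the $j$th inner sum is $\pm2$ times a centered sum of $e_j$ signs sampled without replacement. Its moment generating function at $t$ is at most $e^{2t^2e_j}$ (Hoeffding, 1963, Section 6).

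Taking block means does not increase total variation, and altering one label changes one mean by $1/n$. Therefore
$$\sum_j(\bar h_j-\bar h_{j+1})^2\le2(2\kappa+1+2u/n).$$
Applying Hoeffding's lemma to the last two sums, we conclude that
$$\mathrm Ee^{t\langle f,h\rangle}\le\exp\bigl(4t^2(u+n(\kappa+1))\bigr).$$

By a union bound, $A(f)\le C\sqrt{\Lambda(u+n(\kappa+1))}$ with probability at least $3/4$. By (8), the classifiers satisfying this inequality have uniform probability at least $\frac34\,2^{-s/2}\ge2^{-s}$. □

We also use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron, Bousquet, & Lugosi, 2005, Theorem 5.1). It implies that for a family $\mathcal E$ of subsets of $Q$ with growth function $\Pi_{\mathcal E}$,
$$\mathrm P_X\bigl[\exists E\in\mathcal E:\ \operatorname{card}(X\cap E)>2m\operatorname{vol}E+t\bigr]\le4\Pi_{\mathcal E}(2m)e^{-t/4}. \tag{9}$$

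**Proof of Theorem 3.2.** Lemma 5.2 with $u=m$ and $\kappa=0$ gives, on every domain,
$$a(s)\le C\sqrt{\Lambda m}. \tag{10}$$

Let $R:=\lfloor s^{1/d}\rfloor$. Divide $Q$ into $R^d$ equal half-open cubes, and let $\pi(x)$ be the lowest corner of the cube containing $x$.

For independent uniform $x\in Q$ and $\zeta\in[0,1/R)^d$, pass from $x$ to $\pi(x)+\zeta$ one coordinate at a time. Given the line along which a step moves, the step lies in a uniformly chosen one of its $R$ segments. A function $h\in\mathcal H$ is nonconstant on at most $N$ of these segments. So $h(x)\ne h(\pi(x)+\zeta)$ with probability at most $dN/R$. Fixing a suitable $\zeta$, we obtain a translate $h'\in\mathcal H$ with
$$\operatorname{vol}\{h\ne h'\circ\pi\}\le dN/R .$$

There are at most $e^\Lambda$ functions $h'\circ\pi$. The family of all sets $\{h\ne h'\circ\pi\}$ therefore has at most $e^{2\Lambda}$ traces on $2m$ points. By (9), with probability at least $1-m^{-3}$, every $h$ differs from its $h'\circ\pi$ in at most $u=2dNm/R+C\Lambda$ points of $X$.

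Order $X$ according to the lexicographic order of the cubes. Their corners lie on $R^{d-1}$ lines, so $h'\circ\pi$ has at most $\kappa=(N+1)R^{d-1}$ sign changes. Lemma 5.2 yields
$$a(s)\le C\sqrt{\Lambda(Nms^{-1/d}+\Lambda)}.$$
Combine this with (10) and take a union bound over $s$. □

### 5.4. Combs in deep networks

We use the folding construction of Montúfar, Pascanu, Cho, and Bengio (2014) and Telgarsky (2015). For Heaviside networks with skip connections, see Kong, Chen, Langer, and Schmidt-Hieber (2025).

On a finite domain, a Heaviside unit can be replaced exactly by at most $q+1$ units with activation $\psi$ in the same layer. Indeed, both $\tau(t)$ and
$$\frac1{q!}\sum_{i=0}^q(-1)^i\binom qi\rho_q(t-i)$$
equal $0$ for $t\le0$ and $1$ for $t\ge q$, and it suffices to substitute $q+Ct$ for $t$ with $C$ large. Similarly, one ramp can replace one ReLU.

**Lemma 5.3.** *In the setting of Theorem 4.2, $\mathcal M$ has a $(K,N')$-comb with $cW/L^2\le K\le W$ and $cN\le N'\le N$, where $c$ depends only on $d$.*

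**Proof.** *Folds.* Define
$$\Phi_n(z):=\begin{cases}nz-\sum_{i=1}^{n-1}\theta(nz-i)&\text{if }\psi=\theta,\\[2pt] nz+2\sum_{i=1}^{n-1}(-1)^i\rho(nz-i)&\text{if }\psi\in\{\rho,\tau\}.\end{cases}$$
The first function is the fractional part of $nz$ on $[0,1)$. The second is the distance of $nz$ from $2\mathbb Z$ on $[0,1]$. Both map the complement of $[0,1]$ into itself. A fold needs $n-1$ units. For odd $n$ it needs only $(n-1)/2$ ramps, because $\tau(t)=\rho(t)-\rho(t-1)$.

Among the two widest hidden layers (the only one if $L=2$), call those with at least six units *memory layers*. Put $n_l:=2\lfloor k_l/6\rfloor$ in memory layers and $n_l:=pk_l+1$ elsewhere. If there is no memory layer, reset $n_1:=2$. Let $D_l:=n_1\cdots n_l$. Then $D:=D_{L-1}$ is even, and $cN\le D\le N$.

For a real input $t$, set $z_0:=t$ and $z_l:=\Phi_{n_l}(z_{l-1})$. Each $z_l$ is an affine function of $t$ and the outputs of the first $l$ layers. For $t\in(0,1)$, it equals the fractional part of $D_lt$, or the distance of $D_lt$ from $2\mathbb Z$, respectively.

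Up to finitely many points, the set $\{1-\delta\le z_{L-1}<1\}$ thus consists of $N'\in\{D,D/2\}$ equally spaced intervals in $(0,1)$. Their length is $\delta$ times their spacing. We call them *teeth*.

*Addresses.* If there are two memory layers $l_1<l_2$, define the *address* of $t\in(0,1)$ as
$$(i,j):=\bigl(\lfloor n_{l_1}z_{l_1-1}\rfloor,\ \lfloor y\rfloor\bigr),\qquad y:=n_{l_2}z_{l_2-1}/2 .$$
With one memory layer, call it $l_2$ and omit $i$. With none, there is a single address.

As $n_{l_2}$ is even, the address is constant between consecutive multiples of $2/D$. All addresses occupy the same total length, so they contain equally many teeth.

Let $k'\ge k''$ be the two largest widths, with $k''=1$ if $L=2$. The number $K$ of addresses satisfies $ck'k''\le K\le k'k''$, while $k'k''\le W\le CL^2k'k''$.

*Switching.* For a set $J$ of addresses, we compute a $\{0,1\}$-valued function $g_J$ that indicates, on the teeth, whether the address lies in $J$. With a single address, $g_J$ is constant.

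Otherwise, add to layer $l_1$, if it is present, the units $\theta(n_{l_1}z_{l_1-1}-r)$ for $1\le r<n_{l_1}$. Every function of $i$ is affine in their outputs, in particular each $e_j:=1_J(i,j)$. In layer $l_2$, compute
$$g_J:=\sum_{0\le j<n_{l_2}/2}\bigl(\theta(y-j)-\theta(y-j-e_j)\bigr).$$
After the Heaviside units are replaced, a memory layer uses at most $3n_l\le k_l$ units.

Finally, let
$$h_J:=\operatorname{sgn}(z_{L-1}-1+\delta g_J). \tag{11}$$
Apart from finitely many $t$, the function $(h_J-h_{J^c})/2$ equals $1$ on the teeth with address in $J$, $-1$ on the other teeth, and $0$ elsewhere. Substituting for $t$ a suitable affine function of $\xi\cdot x-b$ gives (2). □

With three hidden layers, each weight can store a logarithmic number of bits. This idea is known from Lupanov (1973) and Maass (1994). We give a version compatible with the folds.

**Lemma 5.4.** *Fix $L\ge4$ and $\psi\in\{\theta,\tau,\rho_q\}$. For sufficiently large equal widths $k$, the class $\mathcal M$ has a $(K,N')$-comb with $ck^2\ln k\le K\le k^2\ln k$ and $N'\asymp k^{L-1}$.*

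**Proof.** Let $n\ge16$ be the largest power of two with $9(q+1)n\le k$. It suffices to use at most $9n$ Heaviside units per layer. Let $\nu$ be the power of two with $\frac14\log_2n<\nu\le\frac12\log_2n$.

Use the Heaviside fold $\Phi_n$ in every hidden layer, so that $N'=n^{L-1}$. Define the address of $t$ as
$$(i,j,r):=\bigl(\lfloor nz_0\rfloor,\lfloor nz_1\rfloor,\lfloor\nu z_2\rfloor\bigr).$$
Since $\nu$ divides $n$ and $L-1\ge3$, the $K=n^2\nu$ addresses contain equally many teeth. It remains to compute $g_J$ for use in (11).

Let $w(i,j)<2^\nu$ be the integer with binary digits $1_J(i,j,r)$, $0\le r<\nu$. For each $i$, choose injections $\pi_i,\pi_i':\{0,\dots,n-1\}\to\mathbb Z_{2n}$ such that
$$\pi_i(j)+\pi_i'(j)\equiv w(i,j)\pmod{2n}.$$
This can be done successively in $j$, because the earlier choices exclude at most $2(n-1)$ values of $\pi_i(j)$.

For $u\in\mathbb Z_{2n}$, put $o_u:=\pi_i^{-1}(u)$, or $o_u:=-1$ if $u$ is not a value of $\pi_i$. This is a function of $i$, and so it is affine in the outputs of the first fold. Two units of the second layer compute
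$$\theta(nz_1-o_u)-\theta(nz_1-o_u-1)=1_{\{\pi_i(j)=u\}}.$$
Do the same for $\pi_i'$. With these $8n$ units, the integer
$$S:=(\pi_i(j)\bmod2^\nu)+(\pi_i'(j)\bmod2^\nu)$$
is available to the third layer. It satisfies $0\le S<2^{\nu+1}$ and $S\equiv w(i,j)\pmod{2^\nu}$.

Consequently $1_J(i,j,r)$ is a step function of $S+z_2$ with at most $2^{\nu+1}\nu\le n$ jumps. Extend it by its end values to a $\{0,1\}$-valued function on $\mathbb R$. At most $n$ further units of the third layer compute it. □

### 5.5. Proofs of the results of Section 4

We first recall how sign changes along a line are counted. Let $\psi\in\{\theta,\tau,\rho\}$. An interval on which the first $l-1$ layers are affine is split by layer $l$ into at most $pk_l+1$ such intervals. The output splits each final interval into at most two. So there are fewer than $2\prod_l(pk_l+1)$ sign changes.

For $\rho_q$, the inputs of layer $l$ are piecewise polynomials of degree at most $q^{l-1}$. For fixed $L$ and $q$ and equal widths, the same argument gives at most $Ck^{L-1}$ sign changes.

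**Proof of Theorem 4.1.** For large $m$ we have $\bar LW\le m$. By (1), Theorem 3.2 applies with $\Lambda=Ck^2\ln m$ and $N=Ck^{L-1}$. Its additive term is absorbed, because $m\eta_N(s)\ge\min\{m,k^3\}\ge c\Lambda$.

Lemma 5.4 gives a comb with $K\asymp k^2\ln m$ and $K\le m$. Theorem 3.1 yields the lower bound for all $s\ge K$, except with probability at most $2^{1-K}$. For $s<K$, use $a(s)\ge a(K)$ and $\eta_{N'}(K)=1$. The total failure probability is at most $m^{-2}+2^{1-K}\le1/m$.

Finally, let $\psi\ne\theta$. On a finite domain, at most $q$ units pass a value unchanged through a layer: use a rescaled ramp, or the $(q-1)$th finite difference of $(t+C)^q$. The networks of width $k$ with only consecutive connections thus contain our networks of some width at least $ck$, and are contained in those of width $k$. Both bounds follow, the lower one with $\alpha/2$ in place of $\alpha$. □

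**Proof of Theorem 4.2.** Since $L\le W\le m$, (1) gives $\ln\Pi(2m)\le C\Lambda$. The upper bound follows from Theorem 3.2.

The comb of Lemma 5.3 has $K\le s_0:=\min\{m,N\}$ and $\eta_{N'}\ge c\eta_N$. For $s\ge s_0$, apply Theorem 3.1 and add the failure probabilities. For $s<s_0$, use $a(s)\ge a(s_0)$ and $\eta_N(s_0)=1$.

The estimate of the ratio follows from $m\eta_N(s)\ge s_0\ge K\ge cW/L^2$ and $\bar L\le L$. □

**Proof of Theorem 4.3.** For $d=1$, apply Lemma 5.2 to the natural order, with $u=0$, $\kappa=2N$ and $s=m$.

For $d\ge2$, we use the following result (Matoušek et al., 1993; Csikós & Mustafa, 2022, Main Theorem). Consider at most $\sigma$ subsets of an $m$-point set, where $\sigma\ge m$. Suppose that for all $n\ge1$, any $n$ of them induce at most $Gn^d$ membership patterns. Then there is a labelling by signs whose sum over each of the subsets has absolute value at most
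$$C\bigl(G^{1/d}m^{1-1/d}\ln\sigma+\ln^2\sigma\,\ln m\bigr)^{1/2}.$$
We apply it to the sets $\{x\in X:h(x)=1\}$, $h\in\mathcal M$. This family is closed under complements, and we may take $\ln\sigma=C\Lambda$. It suffices to verify the assumption with $G=(e^LN)^d$.

A *cell* of a network is the set of inputs with a given output and a given position (below or not below) of each unit's argument relative to each breakpoint. By induction on layers, cells are convex. Any $r\ge d$ half-spaces induce at most $(er/d)^d$ membership patterns. Proceeding layer by layer, the common refinement of the cells of $d$ networks has at most $2^d\prod_l(epk_l)^d\le G$ parts.

Given $n$ networks, replace each cell by the convex hull of the points of $X$ that it contains. A point $x\in X$ lies in one such hull for each network. Let $v$ be the lexicographically least point of the intersection of these $n$ hulls. The hulls of one network are disjoint, so $v$ determines all $n$ outputs at $x$.

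The lexicographic minimum of a nonempty intersection of compact convex sets in $\mathbb R^d$ is already that of at most $d$ of the sets (Matoušek, 2002, Lemma 8.1.2). So there are at most $Gn^d$ possible points $v$, as required.

For the networks of Theorem 4.1 we have $\Lambda\ln m\le CN$, so the additive term is absorbed. Together with (10), this gives the upper bound in (4) on every domain. Scattered domains attain it. □

**Proof of Corollary 4.4.** Put $s_*:=k^{d(L-1)}(t_0/t)^{2d}$. For $t$ in the stated range, (3) gives integers $s_1,s_2\in[1,m]$, both of order $s_*$, with $a(s_2)\le t<a(s_1)$. Hence $2^{-s_2}\le\mathrm P[A(f)\le t]<2^{-s_1}$. □

**Proof of Corollary 4.5.** Take $\alpha=\gamma/2$. With probability at least $1-m^{-1/2}$, (3) holds for all admissible $k$ at once. For the least such $k$ we have $a(1)<\varepsilon m$, and for the largest we have $a(m)\ge cm$. The quantiles are nondecreasing in $k$, so both minimal widths are admissible. It remains to solve (3) for $k$ at $s=1$ and $s=m$, and to use $W\asymp k^2$. □

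## 6. Discussion

Our results show how far the estimates of Kůrková and Sanguineti (2023) can be improved for uniformly random classifiers on scattered data. In the setting of Theorem 4.1, the growth function gives the correct order of the typical advantage. Taking coherence into account, as those authors proposed, can improve this order only by a constant factor. The probability of large errors, however, is far smaller than bounded differences suggest. It is governed by the number of pieces along a line, and (4) gives the point at which it becomes zero.

The number $\prod_l(pk_l+1)$ behaves differently from the effective depth. It does not change when hidden layers are permuted, and it grows exponentially when the same units are spread over more layers.

The results have several limitations. For depths two and three, and for growing depth, we have only Theorem 4.2, which leaves a gap and does not cover rectified powers of degree above one. The constants depend on $d$. Finally, the lower bounds use the randomness of the domain, and we have not proved that they hold on regular grids.
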